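\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Minimax estimation of eddy diffusivities at large P\'eclet number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately the eddy diffusivity of an unknown steady, periodic, incompressible flow can be recovered from one Lagrangian trajectory when the molecular diffusivity $\kappa$ is small. The trajectory is sampled at intervals $h$ up to time $T$, with errors of size $\theta$. We show that estimation is possible, uniformly over flows of speed at most one, if and only if $T$ is large compared with $\tau=\Lambda/\kappa+\theta\sqrt{h/\kappa}+h$. Here $\Lambda=1$ in two dimensions, $\Lambda=\log(1/\kappa)$ in three, and $\Lambda=\kappa^{-2(d-3)/(d+1)}$ in dimension $d\ge4$. The minimax relative mean square error is of order $\min\{1,\tau/T\}$, up to a logarithmic term. This term is not needed for exact observations when $d\le3$, or for noisy records of polynomial length when $d\ge3$. We also find the exact order of the worst case error of the subsampled quadratic variation. No assumption is made on the solution of the cell problem.
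\end{abstract}

\section{Introduction}

The coefficients of a coarse grained model must often be read off from a time series generated by the full dynamics. The data then agree with the model only on long time scales, and it is important to know how long a record is needed. A standard example is the estimation of eddy diffusivities from the tracks of ocean floats.

We model the tracer by
\begin{equation}\label{e:sde}
dx=v(x)\,dt+\sqrt{2\kappa}\,dW,\qquad x\in\R^d,\quad d\ge2.
\end{equation}
By a \emph{flow} we mean a smooth, divergence-free, mean zero vector field on $\T^d=\R^d/\Z^d$. We take $x(0)$ uniform in the unit cell, so that the projection $z$ of $x$ on $\T^d$ is stationary. At large scales $x$ is a Brownian motion \cite{PS08}. Its \textbf{eddy diffusivity} along a unit vector $\xi$ is
\begin{equation}\label{e:cell}
\cK^\xi=\xi\cdot\cK\xi=\kappa\int_{\T^d}|\xi+\nabla\chi|^2,
\qquad -(v\cdot\nabla+\kappa\Delta)\chi=v\cdot\xi ,
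\end{equation}
where the corrector $\chi$ is periodic with mean zero. The data are
\[
y_j=x(jh)+\theta\epsilon_j,\qquad j=0,\dots,T/h,
\]
where the $\epsilon_j$ are standard Gaussian vectors, independent of each other and of $x$. Write $Y(jh)=\xi\cdot y_j$. For a multiple $\delta$ of $h$ and $T=N\delta$, the subsampled quadratic variation is
\begin{equation}\label{e:qv}
\cK^\xi_{N,\delta}=\frac1{2N\delta}\sum_{n=0}^{N-1}\big(Y((n+1)\delta)-Y(n\delta)\big)^2 .
\end{equation}

Cotter and Pavliotis \cite{CP09} analysed \eqref{e:qv} as $\kappa\to0$ under the hypothesis
\begin{equation}\label{e:hyp}
\|\chi\|_{L^p}\asymp\|\nabla\chi\|_{L^p}\asymp\kappa^\alpha,\qquad p=2,4,\quad\alpha\in[-1,0].
\end{equation}
After division by $(\cK^\xi)^2\asymp\kappa^{4\alpha+2}$, their main theorem states that, for $\theta=0$,
\begin{equation}\label{e:cp}
\E\big|\cK^\xi_{N,\delta}/\cK^\xi-1\big|^2\le C\Big(\frac1N+\sum_{k=1}^4(\kappa\delta)^{-k/2}\Big).
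\end{equation}
The best choice of $\delta$ gives the rate $(\kappa T)^{-1/3}$, and the authors point out that the estimate is not sharp. Moreover, \eqref{e:hyp} is a condition on the unknown corrector. It already fails for the Taylor--Green flow, where $\chi$ stays bounded and $\nabla\chi$ does not.

Other estimators of homogenized diffusion coefficients use subsampling in a multiscale potential \cite{PS07}, local extrema \cite{MP18}, or filters and moving averages \cite{AGPSZ,GZ21}. Their analysis concerns a fixed fast dynamics as the scale separation grows. A Bayesian method for Lagrangian data was tested numerically in \cite{YMV}. We know of no error bound that is uniform in the flow as $\kappa\to0$, and of no lower bound in this regime that applies to all estimators.

In this paper we give both. Let $0<\kappa\le1/2$ and define the \textbf{minimax risk}
\begin{equation}\label{e:risk}
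\cR=\inf_{\widehat\cK}\ \sup_{v,\kappa',\xi}\ \E\big|\widehat\cK^\xi/\cK^\xi-1\big|^2 .
\end{equation}
The infimum is over matrix valued functions of the data. The supremum is over flows with $\|v\|_\infty\le1$, molecular diffusivities $\kappa'\in[\kappa,2\kappa]$ and unit vectors $\xi$. Thus only the order of magnitude of the molecular diffusivity is known. Put
\begin{equation}\label{e:tau}
\tau=\frac\Lambda\kappa+\theta\sqrt{\frac h\kappa}+h,\qquad
\Lambda=\begin{cases}1,&d=2,\\ \log(1/\kappa),&d=3,\\ \kappa^{-2(d-3)/(d+1)},&d\ge4.\end{cases}
\end{equation}
Our main result, Theorem~\ref{t:main}, is that $\cR$ is of order $\min\{1,\tau/T\}$, apart from a logarithmic term in some regimes. In the plane, with exact and frequent observations, this replaces the rate $(\kappa T)^{-1/3}$ under \eqref{e:hyp} by the optimal rate $(\kappa T)^{-1}$ for all flows. For $d\ge3$ it shows that the conclusion \eqref{e:cp} cannot hold uniformly over bounded flows, for \eqref{e:qv} or for any other estimator. The reason is that a weak cross flow, which is hard to detect, can change the transport by a thin jet by a fixed factor.

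Several of our tools have a history. Estimates that are uniform over planar periodic flows were proved for reaction fronts by Ryzhik and Zlato\v s \cite{RZ07} and by Zlato\v s \cite{Zla11}. The latter paper shows that those estimates fail for $d\ge3$, and it also decorrelates displacements by means of the flow-independent mixing estimate of \cite{CKRZ}. Our corrector bound is in the spirit of these works, and uses the choice of good slices from \cite{BS21,AD21}. Cancelling a bias by comparing two lags is familiar from \cite{PR95,ZMA05,Mou19}. Local averaging of noisy data is developed in \cite{JLMPV}, and the noise term in $\tau$ is that of Gloter and Jacod \cite{GJ01}. Poisson equations are used to estimate asymptotic variances of Markov chains in \cite{DJLV,APM}. We combine this idea with sample splitting and a doubly robust correction, as in \cite{Ch18}.

Section~\ref{s:resc} establishes moment bounds for a rescaled equation. Section~\ref{s:main} states the main theorems and proves the upper bounds, and Section~\ref{s:lower} proves the lower bounds. Section~\ref{s:concl} records what remains open. The corrector bound is proved in the appendix. The constants $c,C>0$, and those implicit in $\asymp$ from now on, depend only on $d$ unless we say otherwise.

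\section{The Rescaled Problem}\label{s:resc}

If the molecular diffusivity is $\kappa'\ge\kappa$, then the process $x(t/\kappa')$, again called $x$, solves
\[
dx=b(x)\,dt+\sqrt2\,dW,\qquad b=v/\kappa'.
\]
In these \emph{rescaled units} $T$, $h$ and $\delta$ are multiplied by $\kappa'$, and relative errors are unchanged. If $\|v\|_\infty\le1$, then $\|b\|_\infty\le P:=1/\kappa$.

Let $\cL=\Delta+b\cdot\nabla$ and $S_t=e^{t\cL}$. We write $\|\cdot\|_p$ for the norm of $L^p(\T^d)$ and drop the index when $p=2$. The function $u=\xi\cdot x+\chi$ satisfies $\cL u=0$, and the rescaled eddy diffusivity is
\[
K=\cK^\xi/\kappa'=\|\nabla u\|^2=1+\|\nabla\chi\|^2 .
\]
Let $\chi^*$ be the corrector of $-b$, and let $\psi$ be the periodic mean zero solution of $-\cL\psi=2|\nabla u|^2-2K$. Set
\[
D(t)=\xi\cdot(x(t)-x(0)),\qquad \Gamma=1+K^{-2}\big(\|\chi\|_4^4+\|\nabla\psi\|^2\big).
\]

\begin{theorem}\label{t:mom}
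For every flow $b$ we have $\|\nabla\chi^*\|^2=K-1$ and, for all $t>0$,
\begin{align}
\E D(t)^2&=2Kt+2\langle\chi^*,\chi-S_t\chi\rangle,\label{e:m2}\\
\E D(t)^4&\le CK^2\big(t^2+\Gamma(1+t)\big).\label{e:m4}
\end{align}
If $\|b\|_\infty\le P$, or if $d=2$ and $b$ is arbitrary, then
\begin{equation}\label{e:gamma}
\Gamma\le C\Lambda .
\end{equation}
\end{theorem}

\begin{remark}\label{r:hyp}
Since $\|\nabla\psi\|^2=2\int|\nabla u|^2\psi$, Poincar\'e's inequality gives $\Gamma\le C\|\nabla u\|_4^4/\|\nabla u\|^4$. Hence $\Gamma$ stays bounded under \eqref{e:hyp}, in every dimension.
\end{remark}

We begin with a standard lemma; compare \cite{CKRZ,Zla11}.

\begin{lemma}\label{l:mix}
Let $\lambda=4\pi^2$. For every flow and every $f$ with mean zero,
\begin{equation}\label{e:decay}
\|S_tf\|\le e^{-\lambda t}\|f\|\quad(t\ge0),\qquad \|S_tf\|_\infty\le Ce^{-\lambda t}\|f\|_1\quad(t\ge1).
\end{equation}
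There is $t_0=t_0(d)\ge1$ such that the transition density of $z$ is at most $2$ for $t\ge t_0$. Finally, let $\delta\ge1$ and let $(F_i)$ be a stationary sequence in a Hilbert space, where $F_i$ depends only on $z$ and the observation errors during $[i\delta,(i+4)\delta]$. Then
\begin{equation}\label{e:var}
\E\Big|\frac1N\sum_{i=0}^{N-1}F_i-\E F_0\Big|^2\le\frac CN\,\E|F_0|^2 .
\end{equation}
\end{lemma}

The increments of $x$ are determined by the continuous path of $z$, so $F_i$ may depend on them.

\begin{proof}[Proof of Lemma~\ref{l:mix}]
Incompressibility gives $\frac d{dt}\|S_tf\|^2=-2\|\nabla S_tf\|^2$ and $\|S_tf\|_1\le\|f\|_1$. Poincar\'e's inequality yields the first bound. Nash's inequality yields $\|S_tf\|\le Ct^{-d/4}\|f\|_1$. The same holds for the adjoint, which corresponds to $-b$, and the second bound follows by duality from $S_t=S_{1/2}S_{t-1}S_{1/2}$. It implies the bound on the density. By the Markov property and the first bound, the covariance of $F_0$ and $F_i$ is at most $e^{-\lambda(i-4)}\E|F_0|^2$ in modulus for $i\ge5$. Summation gives \eqref{e:var}.
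\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mom}]
Testing the two cell problems gives
\[
\|\nabla\chi^*\|^2=-\langle b\cdot\xi,\chi^*\rangle=\langle\cL\chi,\chi^*\rangle=\langle\chi,b\cdot\xi\rangle=\|\nabla\chi\|^2 .
\]
The process $M_t=D(t)+\chi(z(t))-\chi(z(0))$ is a martingale with bracket $2\int_0^t|\nabla u|^2(z(s))\,ds$. The time reversal of $z$ is the stationary diffusion with drift $-b$. The martingale property for the two directions of time gives
\begin{equation}\label{e:cond}
\E[D(t)f(z(0))]=\langle f,\chi-S_t\chi\rangle,\qquad
\E[D(t)f(z(t))]=-\langle\chi^*,f-S_tf\rangle .
\end{equation}
Also $\E|\chi(z(t))-\chi(z(0))|^2=2\langle\chi,\chi-S_t\chi\rangle$. Expanding $\E M_t^2=2Kt$ now proves \eqref{e:m2}. It\^o's formula for $\psi$ gives
\[
\langle M\rangle_t=2Kt+\psi(z(0))-\psi(z(t))+\sqrt2\int_0^t\nabla\psi\cdot dW .
\]
By the Burkholder--Davis--Gundy and Poincar\'e inequalities,
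\[
\E M_t^4\le C\big(K^2t^2+(1+t)\|\nabla\psi\|^2\big),
\]
which implies \eqref{e:m4}. Estimate \eqref{e:gamma} is proved in Appendix~\ref{s:app}.
\end{proof}

\section{Small $\kappa$ Asymptotics for the Risk}\label{s:main}

\subsection{Convergence results}

\begin{theorem}\label{t:main}
Let $d\ge2$, $0<\kappa\le1/2$, $\theta\ge0$, $h>0$, and let $T$ be a positive multiple of $h$. With $\cR$ and $\tau$ as in \eqref{e:risk} and \eqref{e:tau},
\begin{equation}\label{e:main}
c\min\Big\{1,\frac\tau T\Big\}\le\cR\le C\min\Big\{1,\frac\tau T+\frac{\log(e+\kappa T)}{\kappa T}\Big\}.
\end{equation}
If $\theta=0$ and $d\in\{2,3\}$, the logarithmic term can be deleted.
\end{theorem}

\begin{remark}
Along any sequence of parameters, $\cR\to0$ if and only if $T/\tau\to\infty$. If $d\ge3$ and $T\le\kappa^{-p}$, then $\log(e+\kappa T)\le C_p\Lambda$. In that case $\cR\asymp\min\{1,\tau/T\}$ for all $\theta$ and $h$, with constants depending on $d$ and $p$.
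\end{remark}

\begin{remark}
For $d=2$ the upper bounds need no restriction on the size of $v$. In every dimension they extend to arbitrary initial conditions: discard an initial stretch of length between $t_0/\kappa$ and $t_0/\kappa+h$, and use the density bound in Lemma~\ref{l:mix}.
\end{remark}

For the quadratic variation itself we have the following sharp form of \eqref{e:cp}.

\begin{theorem}\label{t:qv}
Let $x$ solve \eqref{e:sde} for any flow $v$, and let $T=N\delta$. If $\kappa\delta\ge1$, then
\begin{equation}\label{e:qvup}
\E\big|\cK^\xi_{N,\delta}/\cK^\xi-1\big|^2\le C\Big(\frac1N+\frac\Gamma{\kappa T}+\frac1{(\kappa\delta)^2}+\frac{\theta^4}{(\cK^\xi\delta)^2}\Big).
\end{equation}
If $\kappa\delta<1$, the same holds with the third term multiplied by $\Gamma$. If $\kappa\le1/2$, $\kappa\delta\ge1$ and $\kappa T\ge\Lambda$, then
\begin{equation}\label{e:qvsharp}
\sup_{\|v\|_\infty\le1,\ |\xi|=1}\E\big|\cK^\xi_{N,\delta}/\cK^\xi-1\big|^2\asymp\frac1N+\frac\Lambda{\kappa T}+\frac{1+\theta^4}{(\kappa\delta)^2}.
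\end{equation}
\end{theorem}

\begin{remark}
Let $\theta=0$. Under \eqref{e:hyp}, Remark~\ref{r:hyp} gives
\[
\E|\cK^\xi_{N,\delta}-\cK^\xi|^2\le C\big(\kappa^{4\alpha+2}N^{-1}+\kappa^{4\alpha}\delta^{-2}\big),
\]
with $C$ depending on the constants in \eqref{e:hyp}. Thus three of the five terms in \eqref{e:cp} can be removed. By \eqref{e:qvsharp}, no choice of $\delta\ge1/\kappa$ improves on the rate $(\kappa T)^{-2/3}$, so Theorem~\ref{t:main} requires different estimators.
\end{remark}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:qv}]
We use rescaled units. By \eqref{e:m2} the bias is
\begin{equation}\label{e:bias}
\delta^{-1}\big(\langle\chi^*,\chi-S_\delta\chi\rangle+\theta^2\big),
\end{equation}
which is at most $(K+\theta^2)/\delta$ in modulus. For $\delta\ge1$, \eqref{e:var} and \eqref{e:m4} bound the variance by $C(N\delta^2)^{-1}\big(K^2(\delta^2+\Gamma\delta)+\theta^4\big)$. For $\delta<1$, Jensen's inequality and \eqref{e:m4} bound the second moment of the estimator by $C(K^2\Gamma+\theta^4)/\delta^2$. This proves both forms of \eqref{e:qvup}. The upper bound in \eqref{e:qvsharp} then follows from \eqref{e:gamma}.
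\end{proof}

\subsection{The Effect of Observation Error}

We now prove the upper bound in \eqref{e:main}. The quadratic variation of box averages was found in \cite{CP09} to be biased. Subtracting two lags removes the bias almost entirely. Let $\delta=Jh$ with $J$ an integer and $1/\kappa\le\delta\le T/4$. Let $N=\lfloor T/\delta\rfloor-3\ge T/(5\delta)$ and put
\begin{gather*}
\bar Y_i=\frac1J\sum_{j=0}^{J-1}Y(i\delta+jh),\\
\widehat\cK^\xi=\frac1{2N\delta}\sum_{i=0}^{N-1}\Big[(\bar Y_{i+3}-\bar Y_i)^2-(\bar Y_{i+2}-\bar Y_i)^2\Big].
\end{gather*}
This is a quadratic form in $\xi$, so it defines a matrix.

In rescaled units let $V(t)=\E D(|t|)^2$. Since $x$ has stationary increments, for $k\ge1$,
\[
\E(\bar Y_k-\bar Y_0)^2=\frac1{J^2}\sum_{j,j'=0}^{J-1}\Big[V\big(k\delta+(j-j')h\big)-V\big((j-j')h\big)\Big]+\frac{2\theta^2}J .
\]
Subtract the cases $k=3$ and $k=2$. The noise term, the short lags and the constant $2\langle\chi^*,\chi\rangle$ in \eqref{e:m2} all cancel. The remaining lags exceed $\delta$, so the bias is at most $CKe^{-\lambda\delta}$ in modulus.

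Next, $\bar Y_k-\bar Y_0$ is an average of variables distributed as $D(k\delta)$, plus a Gaussian of variance $2\theta^2h/\delta$. For $k=2,3$ its fourth moment is therefore at most $C\big(K^2(\delta^2+\Lambda\delta)+\theta^4h^2/\delta^2\big)$. We apply \eqref{e:var} and return to the original units:
\[
\E\big|\widehat\cK^\xi/\cK^\xi-1\big|^2\le\frac CT\Big(\delta+\frac\Lambda\kappa+\frac{\theta^4h^2}{\kappa^2\delta^3}\Big)+Ce^{-\kappa\delta}.
\]
Choose for $\delta$ the least multiple of $h$ such that
\begin{equation}\label{e:delta}
\delta\ge\kappa^{-1}\log(e+\kappa T)+\theta\sqrt{h/\kappa}.
\end{equation}
If $\delta\le T/4$, the risk is at most $C(\delta+\Lambda/\kappa)/T$. The zero estimator has risk $1$, which covers the case $\delta>T/4$ and gives the minimum with $1$. The upper bound in \eqref{e:main} follows. \qed

\subsection{Exact Observations}

Let $\theta=0$ and $d\in\{2,3\}$. We remove the logarithm by learning $\chi$ and $\chi^*$ from the data. Let $\delta$ be the least multiple of $h$ with $\delta\ge t_0/\kappa$, and let $n=\lfloor T/\delta\rfloor$. From now on we use rescaled units, so that $t_0\le\delta\le2t_0+h$. We must achieve the risk $C(\delta+\Lambda)/T$.

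For bounded $n$ the zero estimator does so. If $d=3$ and $n<P^{28}$, then $\log(e+T)\le C(\Lambda+\delta)$ and \eqref{e:main} suffices. We may therefore assume that $n$ is large and that $n\ge P^{28(d-2)}$.

Write $z_j=z(j\delta)$, $D_j=D((j+1)\delta)-D(j\delta)$ and $S=S_\delta$. Divide the record into three parts of at least $n/4$ steps each, separated by one unused step. By Lemma~\ref{l:mix}, the joint law of the three paths on $\T^d$ is at most $4$ times the product of their laws. In bounding the risk we may thus treat the parts as independent.

\begin{lemma}\label{l:learn}
From the first part one can compute a function $f$, linear in $\xi$, such that
\[
\E\|f-\chi\|^2\le CK\delta\,n^{-1/2},\qquad\E\|f\|_4^2\le CK\delta .
\]
\end{lemma}

\begin{proof}
Let $\nu=d-1$. Let $\Pi_i$ be the projection on the Fourier modes $0<|k|\le2^i$, with kernel $\Pi_i(\cdot,\cdot)$. Since $\|\nabla\chi\|^2\le K$ and $\|\Delta\chi\|^2=\|b\cdot\nabla u\|^2\le P^2K$,
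\[
\|\chi-\Pi_i\chi\|^2\le P^{2(d-2)}4^{-\nu i}K .
\]
Take successive blocks $B_1,\dots,B_q$ of $|B_i|=2^{(2\nu+d)i}$ steps, separated by one unused step. Let $q$ be as large as the first part allows, so that $2^{(2\nu+d)q}\asymp n$. Put $f_0=0$ and
\[
f_i=\frac1{|B_i|}\sum_{j\in B_i}\Pi_i(\cdot,z_j)\big(D_j+f_{i-1}(z_{j+1})\big).
\]
Suppose first that $f_{i-1}$ is fixed and that the path is stationary on $B_i$. By \eqref{e:cond}, $f_i$ has mean $\Pi_i\chi+\Pi_iS(f_{i-1}-\chi)$. Since $\|\Pi_i(\cdot,z)\|^2\le C2^{di}$, its variance in $L^2$ is at most $C4^{-\nu i}(K\delta+\|f_{i-1}-\chi\|^2)$, by \eqref{e:var}.

The true conditional law on $B_i$, given the earlier blocks, is at most twice the stationary law. Hence $a_i=\E\|f_i-\chi\|^2$ satisfies $a_0\le K$ and
\[
a_i\le\big(2e^{-2\lambda}+C4^{-\nu i}\big)a_{i-1}+CP^{2(d-2)}4^{-\nu i}K\delta .
\]
The coefficient of $a_{i-1}$ is below $1/32$ for $i\ge i_0(d)$, and $4^{-\nu}\ge1/16$. Therefore $a_q\le CP^{2(d-2)}4^{-\nu q}K\delta$. For $d=2$ we have $4^{-q}\asymp n^{-1/2}$. For $d=3$ we have $P^216^{-q}\le Cn^{1/14-4/7}=Cn^{-1/2}$. This proves the first claim for $f=f_q$. The second follows from $4^q\le Cn^{1/2}$ and
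\[
\|f\|_4\le C\|\nabla f\|\le C\big(\|\nabla\chi\|+2^q\|f-\chi\|\big).\qedhere
\]
\end{proof}

Applied to the second part read backwards in time, the lemma gives an estimator $f^*$ of $\chi^*$ with the same bounds. Let $2\delta\widetilde K$ be the average over the third part of
\[
\Psi_j=D_j^2+2D_jf(z_{j+1})-2f^*(z_j)\big(D_j+f(z_{j+1})-f(z_j)\big).
\]
This is again a quadratic form in $\xi$. In the original units its construction does not involve $\kappa'$. By \eqref{e:m2}, \eqref{e:cond} and H\"older's inequality,
\begin{align*}
\E[\Psi_j\mid f,f^*]&=2K\delta+2\big\langle\chi^*-f^*,(I-S)(\chi-f)\big\rangle,\\
\E[\Psi_j^2\mid f,f^*]&\le C\big(\mu+\|f\|_4^2\big)\big(\mu+\|f^*\|_4^2\big),
\end{align*}
where $\mu^2=\E D_0^4\le CK^2(\delta^2+\Lambda\delta)$. The conditional bias is thus bounded by a product of two independent errors. Lemma~\ref{l:learn} and \eqref{e:var} give
\[
\E|\widetilde K/K-1|^2\le\frac Cn\Big(1+\frac\Lambda\delta\Big)\le C\,\frac{\delta+\Lambda}T .
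\]
This proves the last assertion of Theorem~\ref{t:main}. \qed

\section{Lower Bounds}\label{s:lower}

In this section $\xi=e_d$, and $K(b)$ denotes the rescaled eddy diffusivity of $b$. The term $\Lambda/\kappa$ in $\tau$ comes from the sensitivity of $K$ to perturbations that are small in $L^2$.

\begin{theorem}\label{t:pair}
For every $P=1/\kappa\ge2$ there are flows $b^0,b^1$, bounded by $P$, such that
\[
\|b^1-b^0\|^2\le C/\Lambda,\qquad K(b^0)\ge(1+c)K(b^1).
\]
\end{theorem}

The proof uses two variational inequalities of the type introduced in \cite{FP94}. Put $\|f\|_{-1}=\sup\{\langle f,p\rangle:\int p=0,\ \|\nabla p\|\le1\}$.

\begin{lemma}\label{l:varl}
Let $w,g$ be periodic Lipschitz functions, with $w$ nonconstant and $b\cdot\nabla w=0$ almost everywhere. Then
\[
\frac{\langle b_d,w\rangle^2}{\|\nabla w\|^2}\le K(b)-1\le\|b_d+b\cdot\nabla g\|_{-1}^2+\|\nabla g\|^2 .
\]
\end{lemma}

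\begin{proof}
The cell problem gives $\langle b_d,w\rangle=\langle\nabla\chi,\nabla w\rangle$, whence the first inequality. For the second, let $p=(\chi-\chi^*)/2$ and $q=(\chi+\chi^*)/2$. Then $-\Delta q=b\cdot\nabla p$ and $\langle b_d,p\rangle=K-1=\|\nabla p\|^2+\|\nabla q\|^2$. It follows that
\[
K-1=\langle b_d+b\cdot\nabla g,p\rangle+\langle\nabla g,\nabla q\rangle ,
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The Velocity Fields}

\begin{proof}[Proof of Theorem~\ref{t:pair}]
If $d=2$, or if $P$ is bounded, take $b^0=\sin(2\pi x_1)e_d$ and $b^1=0$. Then $K(b^0)=1+1/(2\lambda)$ and $K(b^1)=1$. It remains to treat $d\ge3$ and large $P$. We write $x=(x',x_d)\in[-\frac12,\frac12]^d$ and extend all fields periodically.

\medskip\noindent\emph{The case $d\ge4$: a straight jet.}
Fix a nonzero smooth function $G$, supported in the unit ball of $\R^{d-1}$, with $|\partial_1G|\le1/2$. Let $\zeta\in C_c^\infty(\R^{d-1})$ equal $1$ on that ball. The field
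\begin{equation}\label{e:beta}
\beta=\partial_2(\zeta x_2)\,e_1-\partial_1(\zeta x_2)\,e_2
\end{equation}
is divergence-free, has mean zero and equals $e_1$ on the ball. With $r=P^{-2/(d+1)}$ and a constant $A$, set
\[
b^0=P\,(\partial_1G)(x'/r)\,e_d,\qquad b^1=b^0+(A/r)\,\beta(x'/r).
\]
Both fields are bounded by $P$ when $P$ is large, and $\|b^1-b^0\|^2=CA^2r^{d-3}=CA^2/\Lambda$. Lemma~\ref{l:varl} with $w=(\partial_1G)(x'/r)$ gives
\[
K(b^0)-1\ge cP^2r^{d+1}=c.
\]
The function $g=-(Pr^2/A)\,G(x'/r)$ satisfies $b^1_d+b^1\cdot\nabla g=0$. Hence
\[
K(b^1)-1\le\|\nabla g\|^2=CP^2r^{d+1}/A^2=C/A^2 .
\]
A large fixed $A$ proves the claim.

\medskip\noindent\emph{The case $d=3$: a jet with a bulge.}
We choose a large constant $L$, then a large constant $A$, and then take $P$ large. Below, $c$ and $C$ do not depend on $L$ or $A$. Put
\[
\ell=L/\Lambda,\qquad s=e^{-L}\ell,\qquad r=P^{-1/3}<s .
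\]
Fix an even probability density $\varphi\in C_c^\infty(-1,1)$ and write $\varphi_a(t)=a^{-1}\varphi(t/a)$. Choose a smooth radius $a=a(x_3)\in[r,s]$ with $|a'|\le1$, equal to $s$ for $|x_3|\le\ell$ and to $r$ for $|x_3|\ge2\ell$. The jet
\[
\mathcal J=\varphi_a(x_1)\varphi_a(x_2)\,\big(x_1a'/a,\ x_2a'/a,\ 1\big)
\]
is divergence-free, has mean $e_3$ and is bounded by $CP^{2/3}$. Fix a smooth probability density $\varrho$ on $\T^2$ that vanishes for $|x'|\le1/4$. Define $\beta$ by \eqref{e:beta}, now with $\zeta\in C_c^\infty(\R^3)$ equal to $1$ on $[-4,4]^3$. Then
\[
b^0=\mathcal J-\varrho(x')e_3,\qquad b^1=b^0+(A/\ell)\,\beta(x/\ell)
\]
are flows bounded by $P$, and $\|b^1-b^0\|^2=CA^2L/\Lambda$.

We first bound $K(b^0)$ from below. Let $\omega_{\rho,\rho'}(x')$ equal $1$ for $|x'|\le\rho$, vanish for $|x'|\ge\rho'$, and be affine in $\log|x'|$ in between. Let $\eta$ be a cutoff equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. The function
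\[
w=\max\big\{\omega_{2r,1/4}(x'),\ \omega_{2s,2\ell}(x')\,\eta(x_3/\ell)\big\}
\]
equals $1$ on the support of $\mathcal J$ and $0$ on that of $\varrho$. Thus $b^0\cdot\nabla w=0$ and $\langle b_3^0,w\rangle=1$. Since $\int|\nabla\omega_{2s,2\ell}|^2dx'=2\pi/L$ and $\int\omega_{2s,2\ell}^2\,dx'\le C\ell^2/L^2$, we have $\|\nabla w\|^2\le C/\Lambda+C\ell/L\le C/\Lambda$. Therefore
\begin{equation}\label{e:K0}
K(b^0)\ge c\Lambda .
\end{equation}

To bound $K(b^1)$ from above, take $g=g_1+g_2$. Here $g_1(x_3)$ is periodic with $g_1'=\varphi_\ell-1$, and
\[
g_2=\frac\ell A\,H(x_1)\varphi_s(x_2)\varphi_\ell(x_3),\qquad H'(x_1)=\varphi_\ell(x_1-2\ell)-\varphi_s(x_1-2s),
\]
with $H$ supported in $[s,3\ell]$. On the support of $g_2$ we have $b^1=(A/\ell)e_1$. Since $\beta_3=0$, it follows that
\begin{align*}
b_3^1+b^1\cdot\nabla g={}&\big[\varphi_s(x_1)-\varphi_s(x_1-2s)\big]\varphi_s(x_2)\varphi_\ell(x_3)\\
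&+\varphi_\ell(x_1-2\ell)\big[\varphi_s(x_2)-\varphi_\ell(x_2)\big]\varphi_\ell(x_3)\\
&+\varphi_\ell(x_1-2\ell)\varphi_\ell(x_2)\varphi_\ell(x_3)-\varrho(x')\varphi_\ell(x_3).
\end{align*}
Each of the four terms has $\|\cdot\|_{-1}^2\le C/\ell$. Indeed, the first is $\partial_1$ of a function bounded by $C/(s\ell)$ and supported in a volume $Cs^2\ell$. The second is $\partial_2$ of a function bounded by $C/\ell^2$ and supported in a volume $C\ell^3$. The third has $L^{6/5}$ norm $C\ell^{-1/2}$, and $H^1$ embeds in $L^6$. The fourth has $L^2$ norm $C\ell^{-1/2}$.

Moreover $\|\nabla g_1\|^2\le C/\ell$. By scaling, $\|\nabla g_2\|^2=C_L/(A^2\ell)$ with $C_L$ depending only on $L$. Taking $A^2\ge C_L$, we obtain
\[
K(b^1)\le1+C/\ell=1+C\Lambda/L .
\]
For large $L$ and $P$, comparison with \eqref{e:K0} gives $K(b^0)\ge2K(b^1)$.
\end{proof}

\subsection{Proof of the Lower Bounds}

We use Le Cam's two point method. Suppose that two admissible models have Kullback--Leibler divergence at most $1/2$, and eddy diffusivities $K_0,K_1$ with $|\log(K_1/K_0)|\ge\varepsilon$. By Pinsker's inequality their total variation distance is at most $1/2$. For every real $a$,
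\[
(a/K_0-1)^2+(a/K_1-1)^2\ge\frac{(K_1-K_0)^2}{K_0^2+K_1^2}.
\]
Integrate this against the minimum of the two laws. We find that every estimator has risk at least $c\min\{1,\varepsilon^2\}$ in one of the two models.

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:main}]
First take $\kappa'=\kappa$ and $v=\kappa b^t$, where $b^t=(1-t)b^0+tb^1$ and $0\le t\le1$. All these flows preserve the initial law of $z$. By Girsanov's theorem, the divergence between the laws of the entire paths for $t$ and $t'$ is
\[
\tfrac14\,\kappa T\,(t-t')^2\|b^1-b^0\|^2\le C(t-t')^2\,\kappa T/\Lambda .
\]
Sampling and adding noise cannot increase it. Divide $[0,1]$ into $q=\lceil(2C\kappa T/\Lambda)^{1/2}\rceil$ equal intervals. By Theorem~\ref{t:pair}, $\log K(b^t)$ changes by at least $c/q$ across one of them. Hence
\begin{equation}\label{e:low1}
\cR\ge c\min\{1,\Lambda/(\kappa T)\}.
\end{equation}
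This argument applies even if $\kappa'$ is known and the whole path is observed without error.

Next take $v=0$, and compare $\kappa'=\kappa$ with $\kappa'=(1+\varepsilon)\kappa$, where $0<\varepsilon\le1$, as in \cite{GJ01}. Reveal $x(0)$ to the observer and let $n=T/h$. Each coordinate of $(y_j-x(0))_{j=1}^n$ is a centred Gaussian vector with covariance $2\kappa'h\,(\min\{i,j\})_{ij}+\theta^2I$. The matrix $(\min\{i,j\})$ has eigenvalues
\[
\Big(4\sin^2\frac{(2k-1)\pi}{4n+2}\Big)^{-1}\le C\frac{n^2}{k^2},\qquad k=1,\dots,n.
\]
The divergence is therefore at most
\[
C\varepsilon^2\sum_{k=1}^n\min\Big\{1,\frac{\kappa hn^2}{\theta^2k^2}\Big\}^2\le C\varepsilon^2n\min\Big\{1,\frac{\sqrt{\kappa h}}\theta\Big\}\le\frac{C\varepsilon^2T}{h+\theta\sqrt{h/\kappa}},
\]
where the minima equal $1$ if $\theta=0$. It follows that $\cR\ge c\min\{1,(h+\theta\sqrt{h/\kappa})/T\}$. Together with \eqref{e:low1}, this completes the proof of Theorem~\ref{t:main}.
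\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{e:qvsharp}]
The term $\Lambda/(\kappa T)$ comes from the proof of \eqref{e:low1}. For the others we use rescaled units. If $b=0$, the observed increments are jointly Gaussian, so their squares have nonnegative covariances. The variance of the estimator is then at least $2/N$, and its bias is $\theta^2/\delta$. If $b=\sin(2\pi x_1)e_d$, then $K\le2$ and $\chi=-\chi^*=\lambda^{-1}\sin(2\pi x_1)$. By \eqref{e:bias}, the bias differs from the previous one by $(1-e^{-\lambda\delta})/(2\lambda^2\delta)$. One of the two biases is thus at least $c/\delta$ in modulus.
\end{proof}

\section{Conclusions}\label{s:concl}

The record length needed to estimate the eddy diffusivity of an unknown bounded periodic flow is the time $\tau$ in \eqref{e:tau}. Its three terms account for the flow, the observation error and the sampling. The first is the diffusive time $1/\kappa$ in the plane and is strictly longer in higher dimensions. Box averages compared at two lags attain this threshold, with a window \eqref{e:delta} that does not depend on the flow.

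Some questions remain open. Our upper and lower bounds may differ by a factor of at most $C\log(e+\kappa T)$ for noisy planar data. The same is true for records longer than every power of $1/\kappa$, when $d=3$ and $\theta>0$ or when $d\ge4$. We do not know whether this factor is necessary. The least favourable flows depend on $\kappa$, so a particular fixed flow may need a shorter record. Finally, the appendix uses an elliptic argument and does not cover time dependent flows.

\appendix

\section{Derivation of Estimate \eqref{e:gamma}}\label{s:app}

The function $F=2|\nabla u|^2-2K$ satisfies $F\ge-2K$ and $\|F\|_1\le4K$. Split $\psi=\int_0^\infty S_tF\,dt$ at $t=1$ and use \eqref{e:decay}. This gives $\psi\ge-C_0K$ with $C_0=C_0(d)\ge1$. Define
\[
m^2=\max(\psi+C_0K+\chi^2),\qquad f=m^{-2}(\psi+C_0K+\chi^2).
\]
Then $m^2\ge C_0K$, $|\chi|\le m$, $|\psi|\le m^2$ and $0\le f\le1=\max f$. Consequently
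\[
\|\nabla\psi\|^2=2\int|\nabla u|^2\psi\le2Km^2,\qquad\|\chi\|_4^4\le Km^2 .
\]
Thus $\Gamma\le1+3m^2/K$, and it suffices to prove $m^2\le C\Lambda K$.

Suppose instead that $m^2\ge C_1\Lambda K$, where $C_1$ is large. No other constant below depends on $C_1$. The bounds above give
\begin{equation}\label{e:small}
\|f\|_1+\|f\|_{H^1}^2\le\frac{CK}{m^2}\le\frac C{C_1\Lambda}.
\end{equation}
We need two more properties of $f$. First, it is locally close to a subsolution. For $y\in\R^d$ let
\[
U_y(x)=m^{-2}\big[\psi(x)+C_0K+(u(x)-\xi\cdot y)^2\big].
\]
Then
\begin{equation}\label{e:sub}
\cL U_y=2K/m^2>0,\qquad|U_y(x)-f(x)|\le3|x-y|/m\quad\text{for }|x-y|\le m .
\end{equation}
Second, suppose that $|b|\le P$. The interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT} with $p>d$, applied on balls of radius $1/P$, gives $\|\nabla w\|_\infty\le C(P\|w\|_\infty+P^{-1}\|\cL w\|_\infty)$. Hence $\|\nabla\chi\|_\infty\le CPm$, then $\|\nabla\psi\|_\infty\le CPm^2$, and so
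\begin{equation}\label{e:lip}
\|\nabla f\|_\infty\le CP .
\end{equation}

\medskip\noindent\emph{Dimensions two and three.}
For each $i$ choose a slice $\{x_i=s_i\}$ of the torus on which the $H^1$ norm of $f$ is at most $\|f\|_{H^1}$. The integer translates of these hyperplanes cut $\R^d$ into unit cubes. Apply the maximum principle to $U_y$ on a closed cube containing a maximum point $y$ of $f$. By \eqref{e:sub}, $f\ge1-3\sqrt d/m\ge1/2$ at some point of one of the slices. Let $g$ be the restriction of $f$ to that slice.

If $d=2$, then $1/2\le\|g\|_\infty\le C\|g\|_{H^1(\T)}$. This contradicts \eqref{e:small} for large $C_1$, and no bound on $b$ has been used.

If $d=3$, mollify $g$ at a scale $\rho\le1/2$ and apply the Cauchy--Schwarz inequality to the Fourier series. This gives the Brezis--Gallouet type bound
\[
\|g\|_\infty\le C\sqrt{\log(1/\rho)}\,\|g\|_{H^1(\T^2)}+\rho\|\nabla g\|_\infty .
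\]
With $\rho=c/P$ and \eqref{e:lip} we obtain $1\le C\Lambda\|f\|_{H^1}^2$. This again contradicts \eqref{e:small}.

\medskip\noindent\emph{Dimension four and higher.}
We use a De Giorgi iteration. Let $\gamma=2/(d-3)$ and $Q=[0,1]^d$. For $1/4\le k\le3/4$ define the nonincreasing function
\[
\capa(k)=\inf\big\{\|w\|_{H^1(Q)}^2:\ w\text{ Lipschitz},\ w\ge1\text{ on }Q\cap\{f>k\}\big\}.
\]
By \eqref{e:small} and \eqref{e:lip},
\begin{equation}\label{e:ends}
\capa(1/4)\le\frac C{C_1\Lambda},\qquad\capa(3/4)\ge|Q\cap\{f>3/4\}|\ge cP^{-d}.
\end{equation}
We claim that
\begin{equation}\label{e:step}
\capa(k+3\ell)\le\frac{CP}{m\ell^3}\capa(k)^{1+\gamma}\qquad\text{if }k+3\ell\le\tfrac34\text{ and }\ell m\ge6\sqrt d .
\end{equation}

To prove this, take a competitor for $\capa(k)$ with squared norm at most $2\capa(k)$. For each $i$ there is a set $G_i\subset[0,1]$, of measure at least $1/2$, such that its squared $H^1$ norm on $\{x_i=s\}$ is at most $4\capa(k)$ for $s\in G_i$. The Sobolev inequality in $d-1$ dimensions, whose exponent is $2(1+\gamma)$, gives
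\begin{equation}\label{e:slice}
\big|Q\cap\{f>k\}\cap\{x_i=s\}\big|_{d-1}\le C\capa(k)^{1+\gamma},\qquad s\in G_i .
\end{equation}
Let $R=\lfloor\ell m/(6\sqrt d)\rfloor\ge1$ and $w=(U_0-k-\ell)_+$. On $[-2R,2R]^d$ we have $|U_0-f|\le\ell$ by \eqref{e:sub}. On this cube, therefore,
\[
\ell\,\mathbf 1_{\{f>k+3\ell\}}\le w\le\mathbf 1_{\{f>k\}} .
\]
Choose Lipschitz functions $0\le\eta_i\le1$, equal to $1$ on $[-R,R]$ and to $0$ outside $(-2R,2R)$, with $|\eta_i'|\le(2/R)\mathbf 1_{G_i+\Z}$. Put $\eta(x)=\prod_i\eta_i(x_i)$. Multiply $\cL U_0\ge0$ by $\eta^2w$ and integrate by parts, using $\nabla\cdot b=0$. With \eqref{e:slice} and the periodicity of $f$, this yields
\[
\int\eta^2|\nabla w|^2\le\int w^2\big(4|\nabla\eta|^2+2P|\nabla\eta|\big)\le CPR^{d-1}\capa(k)^{1+\gamma}.
\]
Hence some lattice translate $Q'\subset[-R,R]^d$ of $Q$ satisfies
\[
\int_{Q'}|\nabla w|^2\le C(P/R)\capa(k)^{1+\gamma}.
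\]
By \eqref{e:small}, $w$ vanishes on at least half of $Q'$. Poincar\'e's inequality then gives the same bound for $\|w\|^2_{H^1(Q')}$. After translation, $w/\ell$ is a competitor for $\capa(k+3\ell)$. Since $R\ge c\ell m$, this proves \eqref{e:step}.

Now put $k_0=1/4$, $\ell_j=2^{-j}/12$, $k_{j+1}=k_j+3\ell_j$ and $E_j=\capa(k_j)$. All the $k_j$ are below $3/4$. Let $J$ be the least integer with $2^J\ge P^{1/5}$. Since $m\ge\sqrt{C_1\Lambda}\ge\sqrt{C_1}P^{1/5}$, we may apply \eqref{e:step} for $j<J$:
\[
E_{j+1}\le C\,8^j\,(P/m)\,E_j^{1+\gamma}.
\]
The definition of $\Lambda$ says that $\Lambda^{1/2+\gamma}=P$. By \eqref{e:ends}, it follows that
\[
(P/m)E_0^\gamma\le C\,C_1^{-1/2-\gamma}.
\]
As $2^{5d\gamma}\ge8$, induction gives $E_j\le2^{-5dj}E_0$ for $j\le J$, provided $C_1$ is large. Then
\[
cP^{-d}\le\capa(3/4)\le E_J\le P^{-d}E_0\le CP^{-d}/C_1 ,
\]
which is impossible for large $C_1$. This proves \eqref{e:gamma}. \qed

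\end{document}
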